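# The Worst-Case Error of the Single-Class SVM Is max{ν, 1/(γℓ)}

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a single-class support vector machine is trained on $\ell$ points, of which it may treat a fraction $\nu$ as outliers, and its threshold is then lowered by a margin $\gamma$. How likely is it to reject a new point from the same distribution?

We prove that, with high probability, the answer is at most $\max\{\nu,1/(\gamma\ell)\}$ plus a sampling fluctuation of lower order. This holds for every distribution and every kernel bounded by one, simultaneously for all $\nu$ and $\gamma$. A lower bound for the Gaussian kernel shows that the maximum, with its constant one, is the true worst case to first order. In particular, a margin of $1/(\nu\ell)$ removes the complexity term of the usual margin bounds altogether. Smooth kernels need a still smaller margin, and the kernel width may be chosen from the data.

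The proof rests on a counting inequality for the sets of points that can be deleted from a soft margin problem and are then rejected by its solution.

**Keywords.** Support Vector Machines, Kernel Methods, Novelty Detection, Generalization Bounds, Quantile Estimation

## 1 Introduction

Schölkopf, Platt, Shawe-Taylor, Smola and Williamson (2001) introduced the single-class support vector (SV) machine in order to find a simple region that misses a prescribed fraction $\nu$ of an unknown distribution. On the training set, the parameter does its job: at most $\nu\ell$ of the $\ell$ points fall outside. For new points, their main theorem (their Theorem 7) bounds the probability of falling outside a slightly enlarged region.

That bound and its successors charge for two things, the training outliers and the capacity of the function class, and they add the two charges. The enlargement must therefore be substantial before the guarantee comes close to $\nu$.

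We show that for the solution which the algorithm computes, only the larger of two charges has to be paid. The reason is that the dual coefficients sum to one. An outlier uses up $1/(\nu\ell)$ of this budget, and a point which would be rejected with margin $\gamma$ had it been left out uses up roughly $\min\{\gamma,1/(\nu\ell)\}$ or more. This suggests that at most $\max\{\nu\ell,1/\gamma\}$ points can matter. Our task is to turn this heuristic into a high-probability statement without losing a constant factor.

Sec. 2 reviews the known bounds and Sec. 3 recalls the algorithm. The results are stated in Sec. 4 and discussed in Sec. 5. The Appendix contains all proofs.

## 2 Previous Work

To compare earlier results, we need some notation, made precise in Sec. 3. The algorithm returns a weight vector $w$, a function $f$ and a threshold $\rho$. Let $V(\gamma)$ be the probability that $f(\mathbf x)<\rho-\gamma$ for a new point $\mathbf x$, let $\hat\gamma=\gamma/\|w\|$, and let $\mathcal D$ be the sum of the slacks. Using covering numbers, Schölkopf et al. (2001) obtained[^1]

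$$
\ell\,V(\gamma)=O\Big(\frac{\log(\hat\gamma^2\ell)}{\hat\gamma^2}+\frac{\mathcal D}{\gamma}\log\Big(e+\frac{\ell\gamma}{\mathcal D}\Big)+\log\frac\ell\delta\Big) \tag{1}
$$

with probability $1-\delta$. They pointed out that the constants are loose and that the smoothness of the kernel is not used.

[^1]: Their statement has $\mathcal D/\hat\gamma$. Their proof works with the slacks of the normalized function, which sum to $\mathcal D/\|w\|$, so we read this ratio as $\mathcal D/\gamma$.

Rademacher averages give a bound with the terms $\mathcal D/(\gamma\ell)$ and $1/(\hat\gamma\sqrt\ell)$ (cf. Shawe-Taylor and Cristianini, 2004). Improving on Grønlund et al. (2020), Larsen and Schalburg (2025) found the tight margin bound that holds uniformly over half-spaces. At fixed confidence, and with the threshold absorbed into a constant feature, it yields

$$
V(\gamma)\le\nu+O\Big(\sqrt{\frac{\nu\ln(e/\nu)}{\hat\gamma^2\ell}}+\frac{\ln(e\hat\gamma^2\ell)}{\hat\gamma^2\ell}\Big). \tag{2}
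$$

This needs $\hat\gamma\gg(\nu\ell)^{-1/2}$ in order to certify an error close to $\nu$.

Other analyses use the algorithm itself. Leave-one-out arguments relate errors to large dual coefficients (Jaakkola and Haussler, 1999; Joachims, 2000). They are the origin of the heuristic in Sec. 1, but they control only the expected error. The scale $1/\gamma$ is also familiar from core-sets for enclosing balls (Bădoiu and Clarkson, 2008). Uniform stability (Bousquet and Elisseeff, 2002), even in the logarithm-free form of Nguyen-Cung and Nguyen (2026), leads to an additive term $\ln(1/\delta)/(\gamma\nu\ell)$. This is of order one at $\gamma=1/(\nu\ell)$.

For the ball version of the algorithm (Tax and Duin, 1999), Campi and Garatti (2021) showed under a non-degeneracy assumption that $V(0)$ is close to the fraction of training points on or outside the boundary. That fraction can be close to one even when $\nu$ is small.

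The closest work is that of Hanneke and Kontorovich (2026) on hard margin classification. In the present setting, their theorem covers $\nu<1/\ell$ and the single margin $\gamma=\rho$, where it gives $\ell V(\gamma)\le648\,(1/\gamma+\ln(1/\delta))$. We take two ideas from them: expressing moments of the error through counts of deletion sets, and computing the variance of a random solution from the optimality conditions. The form of our counting inequality is modelled on the set-pair inequality of Tuza (1987) and the sampling argument of Clarkson and Shor (1989).

Our contribution is the sharp first-order bound for the soft margin algorithm, over the whole range of $\nu$ and $\gamma$. Two difficulties arise that are absent in the hard margin case. A retained outlier may lie as far outside the region as a deleted point, so the solution does not reveal which points were deleted. Moreover, a constant factor lost in the count would multiply $\nu$. We deal with both by an extremal argument, which takes the place of the entropy induction of Hanneke and Kontorovich.

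## 3 Algorithms

Let $\mathbf x_1,\dots,\mathbf x_\ell$ be drawn independently from a distribution $P$ on a measurable space $\mathcal X$. Let $k(\mathbf x,\mathbf y)=(\Phi(\mathbf x)\cdot\Phi(\mathbf y))$ be a kernel. All kernels in this paper are measurable and satisfy $k(\mathbf x,\mathbf x)\le1$. An example is the Gaussian kernel $e^{-\|\mathbf x-\mathbf y\|^2/s}$ of width $s$. We write $[n]=\{1,\dots,n\}$.

For $\nu\in(0,1)$, the single-class SV machine solves

$$
\min_{w,\boldsymbol\xi,\rho}\ \tfrac12\|w\|^2+\frac1{\nu\ell}\sum_i\xi_i-\rho
\quad\text{subject to}\quad (w\cdot\Phi(\mathbf x_i))\ge\rho-\xi_i,\quad\xi_i\ge0. \tag{3}
$$

By the KKT conditions, every solution has an expansion $f(\mathbf x):=(w\cdot\Phi(\mathbf x))=\sum_i\alpha_ik(\mathbf x_i,\mathbf x)$ with

$$
0\le\alpha_i\le\frac1{\nu\ell},\qquad\sum_i\alpha_i=1,\qquad
f(\mathbf x_i)<\rho\Rightarrow\alpha_i=\frac1{\nu\ell},\qquad f(\mathbf x_i)>\rho\Rightarrow\alpha_i=0. \tag{4}
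$$

The slacks are $\xi_i=\max\{0,\rho-f(\mathbf x_i)\}$, and $\mathcal D=\sum_i\xi_i$. We have $|f|\le1$. Since some $\alpha_i$ is positive and some $\alpha_i$ is below $1/(\nu\ell)$, we also have $|\rho|\le1$. If $\rho$ is not unique, our results hold for every optimal value. When $k(\mathbf x,\mathbf x)$ is constant, the ball algorithm is equivalent to (3), so it is covered as well.

## 4 Theory

We first give the error bound (Theorem 2) and show that it is sharp (Proposition 3). We then take the smoothness and the choice of the kernel into account (Theorem 4). Finally, we treat margins that are large compared to the slacks (Proposition 5). Throughout, $P$ is arbitrary and $\delta\in(0,1)$.

**Definition 1** *For a solution of (3) and $\gamma\ge0$, the* error at margin $\gamma$ *is*
$$V(\gamma):=P\{\mathbf x: f(\mathbf x)<\rho-\gamma\}.$$

**Theorem 2 (Generalization Error Bound)** *With probability at least $1-\delta$, for all $\nu\in(0,1)$ and all $\gamma>0$,*

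$$
V(\gamma)\le\frac{\kappa+2\sqrt{\kappa L}+2L}{\ell},\qquad\text{where}\quad
\kappa=\max\Big\{\nu\ell,\frac1\gamma\Big\}+9,\quad L=\ln\frac{\kappa^{12}}\delta. \tag{5}
$$

*More generally, fix $\theta\in[\frac12,1)$. With probability at least $1-\delta$, for all $\nu$ and $\gamma$,*

$$
V(\gamma)\le\frac1\ell\Big(\kappa+\sqrt{\frac{2\kappa L}\theta}+\frac L\theta\Big), \tag{6}
$$

*where now $\kappa=\max\{\nu\ell,\,1/(4\theta(1-\theta)\gamma)\}+9$ and again $L=\ln(\kappa^{12}/\delta)$.*

In particular, for $\nu\ell\ge2$,

$$
V\Big(\frac1{\nu\ell}\Big)\le\nu+O\Big(\sqrt{\frac{\nu\ln(\nu\ell/\delta)}\ell}+\frac{\ln(\nu\ell/\delta)}\ell\Big).
$$

Up to the logarithm, this is the accuracy with which one can estimate a quantile of a single fixed function. For fixed $\nu$, the bound (2) reaches this accuracy only if $\hat\gamma$ is at least of order $(\ln\ell)^{-1/2}$. Here a margin of order $1/\ell$ suffices.

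As an example, take $\ell=10^6$, $\nu=5\%$ and $\delta=0.01$. By (5), lowering the threshold by $2\cdot10^{-5}$ guarantees an error below $5.6\%$. For a Gaussian kernel, (1) gives no information at this margin.

**Proposition 3 (Sharpness)** *Let $k$ be a Gaussian kernel on $\mathbb R$, let $\nu,\gamma,\epsilon\in(0,1)$, and put $\kappa_0=\max\{\nu\ell,1/\gamma\}$. Then*

$$
\sup_P\ P^\ell\{V(\gamma)>\epsilon\}\ \ge\ \Pr\{\mathrm{Bin}(\ell,\epsilon)<(1-\gamma)\kappa_0\}. \tag{7}
$$

*Let $V^*$ be the supremum over $P$ of the $(1-\delta)$-quantile of $V(\gamma)$, where $\delta\le\frac12$.*

*(i) If $\gamma\to0$ and $\ln(1/\delta)=o(\kappa_0)$, then*
$$V^*=(1+o(1))\min\{1,\max\{\nu,1/(\gamma\ell)\}\}.$$

*(ii) If $\nu\to0$, $\ (\nu\ell)^{-1}\ll\gamma\ll(\nu\ell)^{-1/2}$ and $\ln(\nu\ell)\ll\ln(1/\delta)\ll\nu\ell$, then*
$$V^*=\nu+(1+o(1))\sqrt{2\nu\ln(1/\delta)/\ell}.$$

Thus $1/(\nu\ell)$ is, asymptotically and including the constant, the smallest margin for which $\nu$ keeps its meaning on new data from every distribution. Part (ii) exhibits a range in which the second term of (6) has the best constant too.

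**Theorem 4 (Smooth and Data-Dependent Kernels)** *Fix $\theta\in[\frac12,1)$.*

*(i) Suppose $k=k_0+k_1$, where the kernel $k_0$ has a $d$-dimensional feature space and the kernel $k_1$ satisfies $k_1(\mathbf x,\mathbf x)\le r^2$, with $0<r\le1$. Then the statement (6) holds with*

$$
\kappa=\max\Big\{\nu\ell,\frac{r^2}{4\theta(1-\theta)\gamma}\Big\}+9 \tag{8}
$$

*and $L=(d+1)\ln(\kappa^{12}/r^2)+\ln(1/\delta)$.*

*(ii) The statement (6) holds simultaneously for all Gaussian kernels with width in a given interval $[s_0,s_1]$, if $L$ is replaced by $\ln\big(\kappa^{19}(1+\ln(s_1/s_0))/\delta\big)$.*

To illustrate (i), suppose that $r^2=d^{-\beta}$ can be achieved for every $d$, where $\beta>0$. Taking $d=\lceil(\gamma\nu\ell)^{-1/\beta}\rceil$ and $\theta=\frac12$ gives $\kappa=\nu\ell+9$. The error then stays below $(1+o(1))\nu$ for margins down to $(\nu\ell)^{-1-\beta}$, up to logarithmic factors.

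If $\gamma$ exceeds most of the slacks, the error can be well below $\nu$. The same method covers this case, with larger constants.

**Proposition 5 (Wide Margins)** *Let $N=|\{i:\xi_i>\gamma/2\}|$ and $A=\sum_{i:\,\xi_i\le\gamma/2}\alpha_i\le1$, and let $L$ be as in (5). With probability at least $1-\delta$, for all $\nu$ and $\gamma$,*

$$
\ell\,V(\gamma)\le4N+16A/\gamma+8L .
$$

*If $k\ge0$, then on the same event $\ell\,V(\gamma)\le8\mathcal D/\gamma+32/\hat\gamma^2+8L$.*

For nonnegative kernels and $\gamma\ge1/\ell$, this is (1) with both multiplicative logarithms removed.

## 5 Discussion

Schölkopf et al. (2001) advised using a threshold somewhat below $\rho$, but their bound did not determine by how much. Theorem 2 and Proposition 3 supply the answer: subtract $1/(\nu\ell)$. This is the largest amount by which a single term of the kernel expansion can contribute to $f$. The rule requires no knowledge of $P$, and it remains valid after $\nu$ and the kernel width have been tuned on the training set.

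Two gaps remain, both in the lower-order terms. First, $L$ contains a multiple of $\ln\kappa$, whose constant we have not optimized. Because of it, (2) has the smaller fluctuation term once $\nu\ell$ is exponentially large in $\ln(e/\nu)/\hat\gamma^2$. Second, for $\gamma\le1/(\nu\ell)$ we use $\theta=\frac12$, and the fluctuation term is then larger than the binomial law in (7) suggests, by a factor $\sqrt2$ when $\kappa\ll\ell$. We do not know whether the exact binomial tail is a valid upper bound.

## A Proofs of Sec. 4

We first study a problem in which the threshold and the bound on the coefficients are fixed in advance. For this problem we count deletion sets (Lemmas 7 and 8) and deduce a tail bound (Lemma 9). We then show that every solution of (3) is close to a solution of one of a small number of such problems (Lemma 11).

**Definition 6** *A* fixed-threshold problem *is a triple $(k',b,C)$. Here $k'$ is a kernel with feature map $\Psi$ and $k'(\mathbf x,\mathbf x)\le r^2$, the function $b:\mathcal X\to\mathbb R$ is measurable, and $C>0$. Given points $\mathbf x_1,\dots,\mathbf x_n$ and $\boldsymbol\alpha\in[0,C]^n$, put*

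$$
\psi_i=\Psi(\mathbf x_i),\qquad v=\sum_i\alpha_i\psi_i,\qquad g(\mathbf x)=b(\mathbf x)-(v\cdot\Psi(\mathbf x)),\qquad g_i=g(\mathbf x_i).
$$

*We call $g$ the* shortfall*. The vector $\boldsymbol\alpha$ is a* solution *if, for all $i$,*

$$
g_i>0\Rightarrow\alpha_i=C,\qquad g_i<0\Rightarrow\alpha_i=0. \tag{9}
$$

*For $\gamma>0$, a $\gamma$-*configuration *is a pair $(B,\boldsymbol\alpha)$ with $B\subseteq[n]$ such that (9) holds for $i\notin B$, while $\alpha_i=0$ and $g_i>\gamma$ for $i\in B$. A $\gamma$-*family *is a set of $\gamma$-configurations with distinct sets $B$.*

Solutions exist, because (9) is the optimality condition for maximizing $\sum_i\alpha_ib(\mathbf x_i)-\frac12\|v\|^2$ over $[0,C]^n$. If $\tilde{\boldsymbol\alpha}$ and $\boldsymbol\alpha$ solve $(k',\tilde b,C)$ and $(k',b,C)$, then (9) gives $(\tilde\alpha_i-\alpha_i)(\tilde g_i-g_i)\ge0$. Summing over $i$, we get

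$$
\|\tilde v-v\|^2\le\sum_i(\tilde\alpha_i-\alpha_i)\big(\tilde b(\mathbf x_i)-b(\mathbf x_i)\big). \tag{10}
$$

In particular, all solutions of one problem share the same $v$ and $g$.

**Lemma 7 (Counting Inequality)** *Let $\mathcal F$ be a $\gamma$-family and let $c>0$. Assume one of the following.*

*(a) $\theta\in[\frac12,1)$ and $c\le\min\{C,\ 4\theta(1-\theta)\gamma/r^2\}$.*

*(b) $\theta=1$ and $c\le(\gamma-\gamma_0)/r^2$ for some $\gamma_0\in[0,\gamma)$. Moreover, if $i$ belongs to the set $B$ of some member of $\mathcal F$, then $g_i\le\gamma_0$ in all members with $i\notin B$.*

*Then for all $\mathbf z\in[0,1]^n$, with the convention $0^0=1$,*

$$
Z(\mathbf z):=\sum_{(B,\boldsymbol\alpha)\in\mathcal F}\ \prod_{i\in B}\theta z_i\prod_{i\notin B}(1-z_i)^{\theta\alpha_i/c}\ \le\ 1. \tag{11}
$$

**Proof** We use induction on $n$, the case $n=0$ being trivial. Let $\mathbf z$ maximize the continuous function $Z$, and suppose that $Z(\mathbf z)>1$. Draw a configuration with probability proportional to its summand in (11). All expectations in this proof refer to that draw. We shall derive incompatible upper and lower bounds on $\sigma^2:=\mathbf E\|v-\mathbf Ev\|^2$.

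Put $p_i=\Pr\{i\in B\}$ and $\bar\alpha_i=\mathbf E\alpha_i$. The configurations with $i\in B$ form a $\gamma$-family on $[n]\setminus\{i\}$, which inherits (a) or (b). The induction hypothesis therefore gives

$$
p_iZ(\mathbf z)\le\theta z_i. \tag{12}
$$

Call $i$ *active* if $p_i>0$ and $\bar\alpha_i>0$. An active index has $0<z_i<1$. For such an index define

$$
\tau_i=\frac{p_i}{\theta z_i},\qquad\mu_i=\mathbf E[g_i\mid i\in B],\qquad\mu_i'=\frac{\mathbf E[\alpha_ig_i]}{\bar\alpha_i}.
$$

Then $0<\tau_i<1$ by (12), $\mu_i>\gamma$ by definition, and $\mu_i'\ge0$ by (9).

*Upper bound.* Since $v=\sum_i\alpha_i\psi_i$ and $b$ is fixed,

$$
\sigma^2=\sum_i\operatorname{Cov}\big(\alpha_i,(v\cdot\psi_i)\big)=-\sum_i\operatorname{Cov}(\alpha_i,g_i).
$$

Let $u_i=\mathbf E[\max\{g_i,0\}\mathbf 1_{i\notin B}]$. By (9) we have $\mathbf E[\alpha_ig_i]=Cu_i$. Also, $\mathbf Eg_i\le\mathbf E[g_i\mathbf 1_{i\in B}]+u_i$. Hence

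$$
-\operatorname{Cov}(\alpha_i,g_i)\le\bar\alpha_i\mathbf E[g_i\mathbf 1_{i\in B}]-(C-\bar\alpha_i)u_i .
$$

For inactive $i$ the right-hand side is nonpositive. Consequently,

$$
\sigma^2\le\sum_{i\text{ active}}S_i,\qquad S_i:=\bar\alpha_i\Big(p_i\mu_i-\Big(1-\frac{\bar\alpha_i}C\Big)\mu_i'\Big). \tag{13}
$$

There is at least one active index. Otherwise $\sigma^2=0$, so all configurations of positive probability have the same $g$. There are at least two of them, because each summand of $Z(\mathbf z)>1$ is at most one. Take an index $i$ that lies in the set $B$ of one of them but not in that of another. Then $g_i>\gamma$, so the latter has $\alpha_i=C$, and $i$ is active after all.

*Lower bound.* For active $i$, the logarithmic derivative of a positive summand with respect to $z_i$ is

$$
U_i=\frac{\mathbf 1_{i\in B}}{z_i}-\frac{\theta\alpha_i}{c(1-z_i)}.
$$

Summands that vanish at $\mathbf z$ remain zero when only the active coordinates vary. As $\mathbf z$ is a maximizer and these coordinates are interior, $\mathbf EU_i=\partial_iZ/Z=0$. It follows that

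$$
\bar\alpha_i=c\,\tau_i(1-z_i),\qquad\mathbf E[U_ig_i]=\theta\tau_i(\mu_i-\mu_i'). \tag{14}
$$

The Hessian of $Z$ in the active coordinates, divided by $Z$, has entries $\mathbf E[U_iU_j]-I_i\mathbf 1_{i=j}$, where

$$
I_i=\frac{p_i}{z_i^2}+\frac{\theta\bar\alpha_i}{c(1-z_i)^2}=\frac{\theta\tau_i}{z_i(1-z_i)}.
$$

This matrix is negative semidefinite. Let $Y=\sum_i\lambda_iU_i\psi_i$, with real $\lambda_i$ and the sum over active indices. Applying semidefiniteness to each coordinate of $Y$ in an orthonormal basis gives $\mathbf E\|Y\|^2\le r^2\sum_i\lambda_i^2I_i$. As in the proof of the Cramér–Rao inequality, we now expand a square, using $\mathbf EU_i=0$:

$$
0\le\mathbf E\|v-\mathbf Ev+Y\|^2\le\sigma^2-2\sum_i\lambda_i\mathbf E[U_ig_i]+r^2\sum_i\lambda_i^2I_i .
$$

The choice $\lambda_i=\mathbf E[U_ig_i]/(r^2I_i)$ yields

$$
\sigma^2\ge\sum_{i\text{ active}}S_i',\qquad S_i':=\tau_iz_i(1-z_i)\,\frac{\theta(\mu_i-\mu_i')^2}{r^2}. \tag{15}
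$$

*Comparison.* We show that $S_i<S_i'$ for every active $i$, which contradicts (13) and (15). We drop the index $i$.

In case (a), (14) and $c\le C$ give $1-\bar\alpha/C\ge z$. Since $p<\theta z$, we obtain

$$
S<\tau z(1-z)\,c\,(\theta\mu-\mu').
$$

If $\theta\mu-\mu'\le0$, then $S<0\le S'$. Otherwise,

$$
(\mu-\mu')^2=\big((\theta\mu-\mu')+(1-\theta)\mu\big)^2\ge4(1-\theta)\gamma\,(\theta\mu-\mu').
$$

Thus $\theta(\mu-\mu')^2/r^2\ge c(\theta\mu-\mu')$, and again $S<S'$.

In case (b), we use $\bar\alpha\le C(1-p)$ to get

$$
S\le\bar\alpha p(\mu-\mu')=\tau^2z(1-z)\,c\,(\mu-\mu').
$$

Here $\mu'\le\gamma_0$, so $\mu-\mu'>cr^2$, and $S<S'$ follows. ∎

**Lemma 8** *Define the* cost *$h$ of a configuration in one of the following ways.*

*(a) $h=\theta\sum_i\alpha_i/c$, with $\theta$ and $c$ as in Lemma 7(a).*

*(b) $h=\sum_{i\notin B}h_i$, where $h_i=1$ if $g_i>\gamma_0$ and $h_i=\min\{1,\alpha_i/c\}$ otherwise. Here $0\le\gamma_0<\gamma$, $c=(\gamma-\gamma_0)/r^2$ and $\theta=\frac12$.*

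*Then every $\gamma$-family satisfies $\sum_{\mathcal F}(\theta z)^{|B|}(1-z)^h\le1$ for all $z\in(0,1)$.*

**Proof** Part (a) is Lemma 7(a) with all $z_i=z$.

For (b), let $J\subseteq[n]$ contain each index independently with probability $z$. The configurations with $B\subseteq J$ and $g_i\le\gamma_0$ on $J\setminus B$ form a family satisfying Lemma 7(b). Apply that lemma with $z_i=\frac12$ on $J$ and $z_i=0$ elsewhere, and average over $J$.

Each configuration of $\mathcal F$ then contributes a product over the indices. The factor is $z/2$ for $i\in B$, and it is $1-z$ for $i\notin B$ with $g_i>\gamma_0$. For the remaining indices it is $1-z+z2^{-\alpha_i/c}$. This is at least $1-z$, and by Jensen's inequality it is also at least $2^{-z\alpha_i/c}\ge(1-z)^{\alpha_i/c}$. ∎

The cost of a solution is that of the configuration $(\emptyset,\boldsymbol\alpha)$.

**Lemma 9 (Tail Bound)** *Fix a problem $(k',b,C)$, a margin $\gamma$, one of the costs of Lemma 8, and numbers $a,T\ge1$. With probability at least $1-4\sqrt a\,e^{-T}$ over an $\ell$-sample, every solution of cost at most $a-\frac12$ satisfies*

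$$
\theta\ell\,P\{g>\gamma\}\le a+\sqrt{2aT}+T .
$$

**Proof** Let $E$ be the event that a solution of cost at most $a-\frac12$ exists. It is measurable, being a semialgebraic condition on the values $k'(\mathbf x_i,\mathbf x_j)$ and $b(\mathbf x_i)$. Let $W=P\{g>\gamma\}$.

Draw $\ell+q$ points from $P$. Call a $q$-subset $B$ of the indices *good* if $E$ holds for the other $\ell$ points and their shortfall exceeds $\gamma$ at all points of $B$. Each $B$ is good with probability $\mathbf E[\mathbf 1_EW^q]$. Choosing one solution of cost at most $a-\frac12$ for each good set produces a $\gamma$-family. By Lemma 8, there are at most $(\theta z)^{-q}(1-z)^{-(a-1/2)}$ good sets. Since $\binom{\ell+q}q\ge\ell^q/q!$, we obtain

$$
\mathbf E\big[\mathbf 1_E(\theta\ell W)^q\big]\le q!\,z^{-q}(1-z)^{-(a-1/2)} .
$$

Put $y=\sqrt{2aT}+T$, $x=a+y$, $z=y/x$ and $q=\lfloor y\rfloor\ge1$. Markov's inequality gives

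$$
\Pr(E\cap\{\theta\ell W>x\})\le\frac{q!}{y^q}\Big(\frac xa\Big)^{a-1/2}.
$$

Let $\phi=y-q\in[0,1)$. We have $q!\le e\sqrt q\,(q/e)^q$, $\ (q/y)^q\le1/(1+\phi)$ and $e^\phi/(1+\phi)\le e/2$. Hence $q!/y^q\le4\sqrt x\,e^{-y}$, and the probability is at most $4\sqrt a\,e^{-y}(x/a)^a$. Finally,

$$
x/a=1+\sqrt{2T/a}+T/a\le e^{\sqrt{2T/a}},
$$

so $e^{-y}(x/a)^a\le e^{-T}$. ∎

To treat Theorems 2 and 4 together, we use the following covering number.

**Definition 10** *Let $\mathcal K$ be a set of kernels and let $r\in(0,1]$. Consider pairs $(k',u)$, where $k'$ is a kernel with $k'(\mathbf x,\mathbf x)\le r^2$ and $u$ is a measurable function. Let $M(\epsilon)$ be the least size of a set of such pairs with the following property. For all $k\in\mathcal K$, all points $\mathbf x_i$ and all $\alpha_i\ge0$ with $\sum_i\alpha_i\le2$, one of the pairs satisfies*

$$
\sup_{\mathbf x}\Big|\sum_i\alpha_ik(\mathbf x_i,\mathbf x)-u(\mathbf x)-\sum_i\alpha_ik'(\mathbf x_i,\mathbf x)\Big|\le\epsilon .
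$$

We assume below that $M(\epsilon)$ is finite for all $\epsilon>0$.

**Lemma 11 (Rounding)** *For each integer $K\ge4$ there is a set $\mathcal G_K$ of at most $37K^7r^{-2}M(r^2/(12K^5))$ fixed-threshold problems, all with $C\ge1/K$, that has the following property. Take any sample and any solution of (3) with $k\in\mathcal K$ and $\nu\ell\le K$. Then there are a problem in $\mathcal G_K$, a solution $\boldsymbol\alpha'$ of it on the same sample with shortfall $g'$, and a number $t\in[1,1+1/K]$, such that*

$$
C\ge\max_i\alpha_i,\qquad\sum_i\alpha_i'\le\Big(1+\frac1K\Big)^2,\qquad\sup_{\mathbf x}\big|g'(\mathbf x)-t(\rho-f(\mathbf x))\big|\le\frac{r^2}{K(K+1)}. \tag{16}
$$

**Proof** Put $\epsilon=r^2/(12K^5)$ and $\eta=3K\epsilon=r^2/(4K^4)$. Let $\mathcal G_K$ consist of the triples $(k',\rho'-u,K/j)$, where $(k',u)$ is one of the $M(\epsilon)$ pairs, $\rho'\in\epsilon\mathbb Z\cap[-\frac32,\frac32]$, and $j\in\{K,\dots,K^2\}$. Their number is at most $M(\epsilon)(3/\epsilon+1)K^2$, which is within the stated bound.

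Given a solution of (3), let $m=\max\{\nu\ell,1\}$. The conditions (4) remain true with $1/m$ in place of $1/(\nu\ell)$, since for $\nu\ell<1$ the upper bound is never attained. Set $C=K/\lfloor Km\rfloor$ and $t=Cm$. Then $t\in[1,1+1/K]$ and $C\ge1/m\ge\alpha_i$.

Choose $(k',u)$ according to Definition 10 for the coefficients $t\boldsymbol\alpha$. Since $|t\rho|\le\frac54$, we can choose $\rho'$ in the grid with $t\rho-\rho'\in[\eta+\epsilon,\eta+2\epsilon]$. Define

$$
b=\rho'-u,\qquad\tilde b=t(\rho-f)+\sum_it\alpha_ik'(\mathbf x_i,\cdot).
$$

Then $t\boldsymbol\alpha$ solves $(k',\tilde b,C)$ with shortfall $t(\rho-f)$. Denote its weight vector by $\tilde v$. Moreover,

$$
\eta\le\tilde b-b\le\eta+3\epsilon=(1+1/K)\eta
$$

everywhere. Let $\boldsymbol\alpha'$ solve $(k',b,C)$, with weight vector $v'$. By (10),

$$
\|\tilde v-v'\|^2\le\eta\Big((1+1/K)^2-\sum_i\alpha_i'\Big).
$$

This proves the bound on $\sum_i\alpha_i'$ and shows that $\|\tilde v-v'\|\le(1+1/K)\sqrt\eta$. The two shortfalls therefore differ by at most

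$$
\Big(1+\frac1K\Big)(\eta+r\sqrt\eta)=\Big(1+\frac1K\Big)\Big(1+\frac1{2K^2}\Big)\frac{r^2}{2K^2}\le\frac{r^2}{K(K+1)},
$$

where the last step uses $K\ge4$. ∎

**Theorem 12** *Fix $\mathcal K$, $r$ and $\theta\in[\frac12,1)$. With probability at least $1-\delta$, inequality (6) holds for all $k\in\mathcal K$, all $\nu$ and all $\gamma$, with $\kappa$ given by (8) and*

$$
L=\ln\frac{\kappa^{12}M(r^2/(12\kappa^5))}{r^2\delta}.
$$

**Proof** For each $K\ge4$ set

$$
c_K=\frac1{K+1},\quad\gamma_K=\frac{r^2c_K}{4\theta(1-\theta)},\quad a_K=\theta(K+5),\quad T_K=\ln\frac{4\sqrt{a_K}\,K^2|\mathcal G_K|}\delta .
$$

Every problem in $\mathcal G_K$ satisfies the hypothesis of Lemma 7(a) with $c_K$ and $\gamma_K$. Apply Lemma 9 to each of them, with cost (a) and parameters $a_K,T_K$. The total failure probability is at most $\sum_{K\ge4}\delta/K^2<\delta$. Assume that no failure occurs.

Given $k$, $\nu$ and $\gamma$, put $K=\lceil\kappa\rceil-6$. Then

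$$
K\ge4,\qquad K+5\le\kappa,\qquad\nu\ell\le K,\qquad\gamma\ge\frac{r^2}{4\theta(1-\theta)K}.
$$

Take $\boldsymbol\alpha'$ from Lemma 11. Its cost is at most

$$
\theta(K+1)^3/K^2\le\theta(K+4)\le a_K-\tfrac12 .
$$

If $\rho-f(\mathbf x)>\gamma$, then (16), $t\ge1$ and $4\theta(1-\theta)\le1$ give

$$
g'(\mathbf x)>\frac{r^2}{4\theta(1-\theta)}\Big(\frac1K-\frac1{K(K+1)}\Big)=\gamma_K .
$$

Therefore $\theta\ell V(\gamma)\le a_K+\sqrt{2a_KT_K}+T_K$. Now $a_K\le\theta\kappa$. Also $T_K\le L$, because $M$ is nonincreasing and $148\kappa^{9.5}\le\kappa^{12}$ for $\kappa\ge9$. Dividing by $\theta\ell$ gives (6). ∎

**Proof (Theorem 2)** Apply Theorem 12 with $\mathcal K=\{k\}$ and $r=1$. The pair $(k,0)$ shows that $M\equiv1$. This gives (6), and (5) is the case $\theta=\frac12$. ∎

**Proof (Proposition 3)** Fix $\epsilon'\in(\epsilon,1)$. Let $P$ put mass $1-\epsilon'$ at $0$ and spread mass $\epsilon'$ uniformly over $[1,1+\Lambda]$. The number $n$ of nonzero sample points has law $\mathrm{Bin}(\ell,\epsilon')$.

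If the sample points at some location have positive total coefficient, then by (4) the threshold $\rho$ is at least the value of $f$ there, and hence at least that total coefficient. The sample occupies at most $n+1$ locations, and the origin carries a total coefficient of at least $1-n/(\nu\ell)$. Thus

$$
\rho\ge\max\Big\{\frac1{n+1},\,1-\frac n{\nu\ell}\Big\}.
$$

If $n<(1-\gamma)\kappa_0$, the right-hand side exceeds $\gamma$. Since $n$ takes finitely many values, we then have $\rho-\gamma\ge\zeta$ for some $\zeta>0$ that depends only on $\ell,\nu,\gamma$.

Since $f\ge0$ and $\int f=\sqrt{\pi s}$, the set $\{f\ge\rho-\gamma\}$ has Lebesgue measure at most $\sqrt{\pi s}/\zeta$. For $\Lambda$ large enough, this forces $V(\gamma)>\epsilon$. Letting $\epsilon'\downarrow\epsilon$ proves (7).

*Ad (i).* Here $\kappa_0\to\infty$, and the upper bound follows from (5). For the lower bound, fix $\lambda\in(0,1)$ and take $\epsilon=\lambda\min\{1,\kappa_0/\ell\}$. By Chebyshev's inequality, the right-hand side of (7) tends to one.

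*Ad (ii).* For the upper bound, use (6) with $\theta\to1$ slowly enough that $4\theta(1-\theta)\gamma\nu\ell\ge1$.

For the lower bound, write $m=\nu\ell$ and $T=\ln(1/\delta)$. Fix $\lambda\in(0,1)$ and let $\ell\epsilon=m+\lambda\sqrt{2mT}$. The largest integer $j<(1-\gamma)m$ is $m-o(\sqrt m)$. As $\epsilon\to0$ and $T=o(m)$, Stirling's formula gives

$$
-\ln\Pr\{\mathrm{Bin}(\ell,\epsilon)=j\}=(1+o(1))\frac{(\ell\epsilon-j)^2}{2m}+O(\ln m)=(\lambda^2+o(1))T .
$$

So the right-hand side of (7) eventually exceeds $\delta$. ∎

**Proof (Theorem 4)** *Ad (i).* Let $\Phi_0$ be the feature map of $k_0$. The vectors $\sum_i\alpha_i\Phi_0(\mathbf x_i)$ arising in Definition 10 lie in the ball of radius 2 in $\mathbb R^d$. This ball has an $\epsilon$-net of size at most $(1+4/\epsilon)^d$. Use the pairs $(k_1,(w_0\cdot\Phi_0(\cdot)))$ with $w_0$ in the net. For $\epsilon=r^2/(12\kappa^5)$ this gives $M(\epsilon)\le(\kappa^7/r^2)^d$, and Theorem 12 applies.

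*Ad (ii).* The derivative of $e^{-\|\mathbf x-\mathbf y\|^2/s}$ with respect to $\ln s$ lies in $[0,1/e]$. Take $r=1$, $u=0$, and Gaussian kernels $k'$ whose values of $\ln s$ are spaced $\epsilon$ apart. For $\epsilon=1/(12\kappa^5)$ this gives

$$
M(\epsilon)\le1+\ln(s_1/s_0)/\epsilon\le\kappa^7(1+\ln(s_1/s_0)),
$$

and Theorem 12 applies again. ∎

**Proof (Proposition 5)** Take $\mathcal K=\{k\}$ and $r=1$, so that $|\mathcal G_K|\le37K^7$. Consider every $K\ge17$, every problem in $\mathcal G_K$, every margin $\gamma'\in\{j/K^2:j\in[2K^2]\}$ and every $a\in[5K]$. In each case apply Lemma 9 with cost (b), $\gamma_0=2\gamma'/3$, $c=\gamma'/3$ and $T=\ln(K^{15}/\delta)$. The total failure probability is at most

$$
\sum_{K\ge17}37K^7\cdot2K^2\cdot5K\cdot4\sqrt{5K}\cdot\delta K^{-15}<\delta .
$$

Assume that no failure occurs. We may suppose $\gamma\le2$, since otherwise $V(\gamma)=0$. Let $K=\lceil\max\{\nu\ell,1/\gamma\}\rceil+16$, and let $\gamma'$ be the multiple of $K^{-2}$ in $(\gamma-2K^{-2},\gamma-K^{-2}]$. As $K^{-2}\le\gamma/17$, we have $\gamma'\ge15\gamma/17$ and $c\ge\gamma/4$.

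Take $\boldsymbol\alpha'$ from Lemma 11. Three facts follow from (16).

- If $\rho-f(\mathbf x)>\gamma$, then $g'(\mathbf x)>\gamma'$.
- If $\xi_i\le\gamma/2$, then $g_i'\le9\gamma/17+\gamma/17\le\gamma_0$.
- If $\xi_i>\gamma/2$, then $g_i'>0$, so $\alpha_i'=C\ge\alpha_i$.

By the last fact, the indices with $\xi_i\le\gamma/2$ carry a total $\boldsymbol\alpha'$-coefficient of at most $(1+1/K)^2-(1-A)\le A+3/K$. Since $K\gamma\ge1$, the cost of $\boldsymbol\alpha'$ is at most $N+4A/\gamma+12$. We may therefore use $a=\lceil N+4A/\gamma\rceil+13$, which is at most $5K$ because $N\le\nu\ell$. Lemma 9 gives

$$
\ell V(\gamma)\le2\big(a+\sqrt{2aT}+T\big)\le4a+3T\le4N+16A/\gamma+56+3T .
$$

With $\kappa$ as in (5), we have $K\le2\kappa\le\kappa^{4/3}$, so $T\le2L-4\ln\kappa$. Since $L\ge12\ln\kappa>26$, it follows that $56+3T\le8L$. This proves the first claim.

Now let $k\ge0$. If $\gamma>\rho$, then $V(\gamma)=0$ because $f\ge0$. Otherwise,

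$$
\|w\|^2=\sum_i\alpha_if(\mathbf x_i)\ge A(\rho-\gamma/2)\ge A\gamma/2,
$$

so $A/\gamma\le2/\hat\gamma^2$. Together with $N\le2\mathcal D/\gamma$, this proves the second claim. ∎
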